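\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\title{\Large\bf The Gaudin-Mehta spacing law is a scale mixture of\\
Wigner surmises if and only if $\beta\le2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wigner surmise, computed from $2\times2$ matrices, is the standard
approximation to the Gaudin-Mehta law for the spacing of neighbouring bulk
eigenvalues of large random matrices. We prove an exact relation between the
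two. For every Dyson index $0<\beta\le2$ the true spacing is distributed as
Wigner's spacing times an independent, bounded random factor. For $\beta>2$ no
independent factor exists. The proof rests on a correlation inequality: given
the moduli of the eigenvalues, their signs form a ferromagnet. For $\beta\le2$
the representation holds already at finite even $N$ for the central spacing of
the Gaussian ensembles. In the large-$N$ limit we find the largest value and
two moments of the random factor, and for $\beta=1,2$ its density. For
$\beta\le2$ it follows that the surmise is a lower bound in the convex order and
that the two densities cross exactly twice. The error in total variation is
shown to be below $2.2\%$ for $\beta=1$ and $0.4\%$ for $\beta=2$, without
evaluating a Fredholm determinant. The same bounds apply to the power-law
deformed ensembles of Akemann and Vivo with Gaussian potential.
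\end{abstract}

\section{Introduction}\label{intro}

The distance between neighbouring energy levels is the oldest observable of
Random Matrix Theory. Wigner \cite{Wigner} proposed for it the distribution
that holds for a Gaussian $2\times2$ matrix. For Dyson index $\beta$ and unit
mean spacing this surmise reads
\begin{equation}\label{surmise}
w_\beta(s)=a_\beta\,s^\beta e^{-b_\beta s^2},\qquad
b_\beta=\frac{\Gamma(\frac{\beta+2}{2})^2}{\Gamma(\frac{\beta+1}{2})^2},\qquad
a_\beta=\frac{2\,b_\beta^{(\beta+1)/2}}{\Gamma(\frac{\beta+1}{2})}\ .
\end{equation}
Mehta and Gaudin \cite{Gaudin,Mehta} then found the true large-$N$ density
$p_\beta(s)$ as the second derivative of a Fredholm determinant. It differs from
eq.~\eqref{surmise} both at small and at large $s$. Nevertheless the two curves
can hardly be told apart, and data are compared with the surmise to this day.

Much is known about $p_\beta$ itself. For $\beta=1,2,4$ it is given by Painlev\'e
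transcendents \cite{JMMS,Forrester}, and Forrester and Witte \cite{FW} cast it in
the Wigner-like form $a(s)e^{-b(s)}$ with transcendental $a$ and $b$. For general
$\beta>0$ it is the spacing density of the Sine$_\beta$ process \cite{VV1,KS},
whose large gap asymptotics are due to Valk\'o and Vir\'ag \cite{VV2}. Johnston
\cite{Johnston} recently showed that $p_\beta$ is log-concave, and reports an
anonymous preprint obtaining the same for $p_\beta(s)/s^\beta$. The closeness of
$p_\beta$ to $w_\beta$, on the other hand, is known from computing both and
subtracting \cite{Gaudin,DH,CMD}. We are not aware of a structural relation
between them in the literature.

A candidate for such a relation comes from ensembles with fat tails. Akemann and
Vivo \cite{AV} deformed the Wishart-Laguerre (WL) ensembles by a power-law
weight, and solved the resulting model by writing it as an integral of standard
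ensembles over their variance. This is an example of superstatistics \cite{BC}.
They obtained exact results at the hard edge, but in the bulk they resorted to
$N=2$ and left a finer analysis open. In the same spirit, an integral of
eq.~\eqref{surmise} over a random variance serves as an approximate bulk spacing
law in \cite{AM,AAV}. One may ask whether this form has to be an approximation at
all. Is the undeformed Gaudin-Mehta law itself a superstatistical Wigner surmise?

We answer this question for all $\beta>0$. Let $S$ and $W$ be random variables
with densities $p_\beta$ and $w_\beta$. Our main result, Theorem~\ref{main}, is
that
\begin{equation}\label{headline}
S\eqd R\,W\ \ \mbox{for some $R>0$ independent of $W$}
\qquad\Longleftrightarrow\qquad\beta\le2\ .
\end{equation}
The bulk spacing of an infinite real symmetric or complex Hermitian Gaussian
matrix is therefore exactly that of a $2\times2$ Gaussian matrix with a random
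variance. For the symplectic class this is false. When $R$ exists it has mean
one, and its largest value is $4\sqrt{b_\beta/\beta}/\pi$. For $\beta=2$ this
number is $1.0158\ldots$, so that $R$ is forced to be close to $1$ with high
probability. This explains why the surmise works.

Our method starts from the shift of all integration variables that gives the
smallest eigenvalue of the WL ensembles \cite{Forrester93,AV}. In the bulk we
shift the \emph{squared} distances from the middle of the gap. A sum over the
$2^{N-2}$ ways of placing the other eigenvalues to the left or to the right then
remains. Sums over signs at fixed moduli were studied algebraically by Edelman
and La Croix for $\beta=2$ \cite{EL} and by Bornemann and La Croix for $\beta=1$
\cite{BL}, where the sum collapses to a single product. We control the sum for
general $\beta$ by an inequality of Griffiths type \cite{Griffiths,Ginibre}. The
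passage from logarithmically interacting charges to a height function with
inverse-square couplings, which we use for this, is familiar in statistical
mechanics, see e.g.~\cite{KH}.

Section \ref{signs} contains the definitions and the correlation inequality. In
section \ref{finiteN} we apply it to the Gaussian and circular ensembles at
finite $N$. The large-$N$ limit is taken in section \ref{largeN}, which proves
eq.~\eqref{headline}. Section \ref{accuracy} derives error bounds for the surmise
and for its power-law deformation at $\beta\le2$. In section \ref{explicit} we
determine the mixing density for $\beta=1$ and $2$, and we conclude in section
\ref{con}. A normalisation constant and a growth estimate are deferred to two
appendices.

\section{Definitions and a correlation inequality for general $\beta$}\label{signs}

We normalise the Sine$_\beta$ process to unit density, and denote by $E_\beta(s)$
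the probability that a given interval of length $s$ is empty. Averages are
written $\av{\,\cdot\,}$. The law of the spacing $S$ is characterised by
\begin{equation}\label{Edef}
E_\beta(s)=\av{(S-s)_+}\ ,\qquad\mbox{so that}\quad p_\beta=E_\beta''\ .
\end{equation}
The following constants will appear:
\begin{equation}\label{constants}
\xi_\beta=\frac{\beta\pi^2}{16}\ ,\qquad
R_\beta=\sqrt{\frac{b_\beta}{\xi_\beta}}\ ,\qquad
C_\beta=(\pi\beta)^\beta\,
\frac{\Gamma(1+\frac\beta2)^3}{\Gamma(1+\beta)\,\Gamma(1+\frac{3\beta}2)}\ .
\end{equation}

A continuous function $f$ on $[0,\infty)$ is \emph{completely monotone} if
$(-\partial_t)^kf\ge0$ on $(0,\infty)$ for all $k\ge0$. By Bernstein's theorem
\cite{SSV} these are precisely the Laplace transforms of finite positive
measures on $[0,\infty)$. The class is closed under sums and products. It is also
closed under integration over a parameter with a positive weight, provided the
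integral is finite at $t=0$. In these terms eq.~\eqref{headline} concerns the
complete monotonicity of $p_\beta(s)/s^\beta$ as a function of $s^2$.

\subsection{The signs of the eigenvalues as a ferromagnet}

Fix moduli $0<r_1<\dots<r_n$. For signs $\ep\in\{\pm1\}^n$ we put
\begin{equation}
x_j=\ep_jr_j\ ,\qquad \Delta(x)=\prod_{i<j}|x_i-x_j|\ ,\qquad
h_l=\ep_1+\dots+\ep_l\ .
\end{equation}
The height $h_l$ is the excess of positive over negative points among the $l$
points closest to the origin. Level repulsion makes the signs antiferromagnetic,
but we will see that it makes the heights ferromagnetic.

Let $\mathcal C$ be the closed convex cone of functions of $\ep$ generated by
\begin{equation}\label{cone}
\varphi(|h_1|,\dots,|h_n|)\ h_1^{k_1}\cdots h_n^{k_n}\ ,\qquad
\varphi\ge0,\quad k_l\in\{0,1,2,\dots\}\ .
\end{equation}
It is closed under products, and hence $F\in\mathcal C$ implies
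$e^F\in\mathcal C$.

\begin{lemma}\label{griffiths}
{\rm (a)} Every $F\in\mathcal C$ satisfies $\sum_\ep F(\ep)\ge0$.
{\rm (b)} For every $\beta>0$ the function $\ep\mapsto\Delta(x)^\beta$ belongs to
$\mathcal C$.
\end{lemma}

\begin{proof}
(a) It suffices to sum a monomial over all paths $h$ with prescribed moduli
$|h_l|$. The indices with $h_l\ne0$ fall into maximal runs of consecutive
integers. The sign of $h$ is constant on each run, and the signs of different
runs can be chosen freely. The sum therefore equals $\prod_l|h_l|^{k_l}$ times
one factor $1+(-1)^k\ge0$ for each run, where $k$ is the total degree of the
monomial on that run.

(b) Let $G(x,y)=\log\frac{x+y}{|x-y|}$ and $G_{ij}=G(r_i,r_j)$ for $i\ne j$. We
set $r_{n+1}=\infty$, and $G_{ij}=0$ if $i=j$ or if one index equals $n+1$.
Checking the two cases $\ep_i\ep_j=\pm1$ gives
$|x_i-x_j|=|r_i^2-r_j^2|^{1/2}\exp[-\frac12\ep_i\ep_jG_{ij}]$. We insert
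$\ep_l=h_l-h_{l-1}$, with $h_0=0$, and sum by parts in both indices:
\begin{equation}\label{ising}
\Delta(x)^\beta=\prod_{i<j}(r_j^2-r_i^2)^{\beta/2}\,
\exp\Big[\frac\beta4\sum_{k,l=1}^nJ_{kl}\,h_kh_l\Big]\ ,
\end{equation}
where $J_{kl}=G_{k+1,l}+G_{k,l+1}-G_{kl}-G_{k+1,l+1}$ is symmetric. Neighbouring
heights differ by one, so they never have opposite signs. For $|k-l|\le1$ we thus
have $h_kh_l=|h_k||h_l|$, and these terms contribute a positive function of the
moduli, whatever the sign of $J_{kl}$. For $l\ge k+2$,
\begin{equation}
J_{kl}=-\int_{r_k}^{r_{k+1}}\!dx\int_{r_l}^{r_{l+1}}\!dy\ \partial_x\partial_yG
=\int_{r_k}^{r_{k+1}}\!dx\int_{r_l}^{r_{l+1}}\!dy
\left[\frac1{(y-x)^2}+\frac1{(y+x)^2}\right]>0\ .
\end{equation}
Every factor in eq.~\eqref{ising} therefore lies in $\mathcal C$.
\end{proof}

\subsection{Opening a gap}

We now let the moduli depend on a parameter $t\ge0$,
\begin{equation}\label{flow}
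r_j=\sqrt{u_j+t}\ ,\qquad 0<u_1<\dots<u_n\ .
\end{equation}
As $u$ and $\ep$ vary, the points $x_j=\ep_jr_j$ run through almost all
configurations that leave the interval $[-\sqrt t,\sqrt t]$ empty. Including the
Jacobian $|dx_j|=du_j/(2r_j)$, we are led to the weights
\begin{equation}\label{Tdef}
T_\ep(t)=\frac{\Delta(x)^\beta}{r_1\cdots r_n}\ ,\qquad
\widetilde T_\ep(t)=T_\ep(t)\ \mathbf 1_{\{h_n=0\}}\,
\exp\Big[\lambda\Big(\sum_jx_j\Big)^2\Big]\ ,
\end{equation}
where $\lambda\ge0$ is a constant. The first will be needed for the circular and
the second for the Gaussian ensembles.

Since $\partial_tx_j=1/(2x_j)$, we have
$\partial_t\log|x_i-x_j|=-1/(2x_ix_j)$ and $\partial_t\log r_j=1/(2x_j^2)$. Hence
\begin{equation}\label{rate}
-\partial_tT_\ep=U\,T_\ep\ ,\qquad
U=\frac\beta4\Big(\sum_j\frac1{x_j}\Big)^2+\frac{2-\beta}{4}\sum_j\frac1{u_j+t}\ .
\end{equation}
Summation by parts gives $\sum_j1/x_j=\sum_lh_l\,d_l(t)$, where, with
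$u_{n+1}=\infty$,
\begin{equation}
d_l(t)=\frac1{r_l}-\frac1{r_{l+1}}
=\int_0^\infty\frac{d\zeta}{\sqrt{\pi\zeta}}\ e^{-\zeta t}
\big(e^{-\zeta u_l}-e^{-\zeta u_{l+1}}\big)
\end{equation}
is completely monotone. Let $\mathcal Q$ be the set of polynomials in
$h_1,\dots,h_n$ whose coefficients are completely monotone functions of $t$,
smooth up to $t=0$. It is closed under sums, products and $-\partial_t$. For
$\beta\le2$, eq.~\eqref{rate} shows that $U\in\mathcal Q$. By induction,
\begin{equation}\label{induction}
(-\partial_t)^kT_\ep=Q_k\,T_\ep\ ,\qquad
Q_0=1,\quad Q_{k+1}=UQ_k-\partial_tQ_k\ \in\mathcal Q\ .
\end{equation}
At each fixed $t$ the product $Q_kT_\ep$ belongs to $\mathcal C$, by
Lemma~\ref{griffiths}(b). Its sum over $\ep$ is then non-negative by
Lemma~\ref{griffiths}(a).

For the second weight note that $h_n=0$ implies
$\sum_jx_j=-\sum_{l<n}h_l\,e_l(t)$, with $e_l=r_{l+1}-r_l$. The function $e_l$ is
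positive and $-\partial_te_l=d_l/2$, so it is completely monotone. It follows that
$\widetilde T_\ep\in\mathcal C$ at each $t$, and that
$-\partial_t\widetilde T_\ep=\widetilde U\,\widetilde T_\ep$ with
\begin{equation}
\widetilde U=U+\lambda\Big(\sum_{l<n}h_le_l\Big)\Big(\sum_{l<n}h_ld_l\Big)
\ \in\mathcal Q\ .
\end{equation}
The induction \eqref{induction} applies unchanged. We have proved the key
statement of this section.

\begin{proposition}\label{cm}
Let $0<\beta\le2$, $\lambda\ge0$ and $0<u_1<\dots<u_n$. Then
$\Phi_u(t)=\sum_\ep T_\ep(t)$ and
$\widetilde\Phi_u(t)=\sum_\ep\widetilde T_\ep(t)$ are completely monotone.
\end{proposition}

As a check, for $\beta=n=2$ one finds
$\Phi_u(t)=8\,[1-(u_2-u_1)^2/(2t+u_1+u_2)^2]^{-1/2}$, whose binomial series has
completely monotone terms. The sum over signs is essential. For $\beta=2$,
$\ep=(-,+,+)$ and small $u_1$, the rate $U$ vanishes at some $t>0$, which cannot
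happen for a non-constant completely monotone $T_\ep$.

\section{Finite-$N$ solution for $\beta\le2$}\label{finiteN}

In this section $0<\beta\le2$ and $N=n+2$. Two eigenvalues bound the gap, and
the remaining $n$ are parametrised as in eq.~\eqref{flow}. All integrals over $u$
run over $0<u_1<\dots<u_n$.

\subsection{The central spacing of the Gaussian ensembles}

Let $N$ be even, and let $\lambda_1<\dots<\lambda_N$ have joint density
proportional to $\Delta(\lambda)^\beta\exp[-\sum_j\lambda_j^2]$. We write the two
central eigenvalues as $c\pm s/2$ and the others as $c+x_j$, with $t=s^2/4$. The
gap is the central one precisely when $h_n=0$. The interaction of $c+x_j$ with the
central pair is $(x_j^2-t)^\beta=u_j^\beta$, and
\begin{equation}
\sum_{j=1}^N\lambda_j^2=Nc^2+2c\sum_jx_j+Nt+\sum_ju_j\ .
\end{equation}
The integral over $c$ produces the factor $\exp[(\sum_jx_j)^2/N]$. The density of
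$s$ is therefore proportional to
\begin{equation}
s^\beta e^{-Ns^2/4}\int du\ \prod_{j=1}^nu_j^\beta e^{-u_j}\ \widetilde\Phi_u(s^2/4)\ ,
\qquad\lambda=1/N\ .
\end{equation}
At $s=0$ the integral is a convergent Gaussian integral in the original
variables. Proposition~\ref{cm} and Bernstein's theorem give the following.

\begin{theorem}\label{gauss}
For $0<\beta\le2$ and even $N$, the central spacing
$\lambda_{N/2+1}-\lambda_{N/2}$ has density
$s^\beta\int e^{-\xi s^2}m_N(d\xi)$, where $m_N$ is a finite positive measure on
$[N/4,\infty)$. It is thus distributed as $W$ times an independent bounded factor.
\end{theorem}

For $N=2$ the measure is a point mass at $\xi=1/2$, and we recover the surmise.
The only effect of the other $N-2$ eigenvalues is to move and spread this mass.

\subsection{The circular ensembles}

For the large-$N$ limit it is more convenient to work on the circle, where all
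gaps are equivalent. Let $N\ge3$ angles have density
$Z_N^{-1}\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta$ with respect to
$\prod_jd\theta_j/2\pi$. Let $2\pi S_N/N$ be the anticlockwise distance from the
point labelled $N$ to the next one, so that $\av{S_N}=1$. We rotate these two
points to $\pm\phi$, where $\phi=\pi s/N$. The density of $S_N$ on $(0,N)$ is
\begin{align}
p_{\beta,N}(s)&=\frac{N-1}{NZ_N}\,(2\sin\phi)^\beta\,I(\phi)\ ,\label{pN}\\
I(\phi)&=\int_{[\phi,2\pi-\phi]^n}\prod_{j=1}^n\frac{d\theta_j}{2\pi}\,
(2\cos\phi-2\cos\theta_j)^\beta\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta\ .
\label{Idef}
\end{align}
We put $\chi=\cos(\phi/2)$ and $t=\sin^2(\phi/2)$, and substitute
$\tan(\theta_j/2)=x_j/\chi$, with $x_j=\ep_j\sqrt{u_j+t}$ as before. Then
$\cos^2(\theta_j/2)=\chi^2/(1+u_j)$, and consequently
\begin{equation}
|e^{i\theta_j}-e^{i\theta_k}|=\frac{2\chi\,|x_j-x_k|}{\sqrt{(1+u_j)(1+u_k)}}\ ,\quad
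2\cos\phi-2\cos\theta_j=\frac{4\chi^2u_j}{1+u_j}\ ,\quad
|d\theta_j|=\frac{\chi\,du_j}{(1+u_j)\,r_j}\ .
\end{equation}
Collecting the powers of $\chi$ we obtain, with a constant independent of $\phi$,
\begin{equation}
I(\phi)=\mathrm{const}\cdot\chi^{A_N}\int du\
\prod_{j=1}^n\frac{u_j^\beta}{(1+u_j)^{1+\beta(n+1)/2}}\ \Phi_u(t)\ ,
\qquad A_N=n+\frac\beta2\,n(n+3)\ .
\end{equation}
The integral is finite at $t=0$ because $I(0)$ is. By Proposition~\ref{cm} it is
completely monotone in $t$. We arrive at the result of this subsection,
\begin{equation}\label{circular}
p_{\beta,N}(s)=B_N\Big(2\sin\frac{\pi s}{N}\Big)^{\beta}
\Big(\cos\frac{\pi s}{2N}\Big)^{A_N}L_N\Big(\sin^2\frac{\pi s}{2N}\Big)\ ,
\end{equation}
where $L_N$ is the Laplace transform of a probability measure on $[0,\infty)$.
The constant $B_N=(N-1)I(0)/(NZ_N)$ is computed in appendix \ref{morris}, and
satisfies
\begin{equation}\label{Blimit}
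\lim_{N\to\infty}(2\pi/N)^\beta B_N=C_\beta\ .
\end{equation}

\section{Microscopic large-$N$ limit in the bulk}\label{largeN}

We use two known facts, both valid for every $\beta>0$. First, the points
$N\theta_j/2\pi$ of the circular ensemble converge in distribution to a point
process \cite{KS}, which is Sine$_\beta$ \cite{Nakano}. In particular the
probability that a fixed arc of length $2\pi s/N$ is empty tends to $E_\beta(s)$.
Second, by \cite[Theorem 1]{VV2} there is a constant $\kappa_\beta>0$ such that,
as $s\to\infty$,
\begin{equation}\label{VV}
E_\beta(s)=(\kappa_\beta+o(1))\ s^{\frac14(\frac\beta2+\frac2\beta-3)}
\exp\Big[-\xi_\beta s^2+\frac\pi4(\beta-2)\,s\Big]\ .
\end{equation}

\subsection{The mixture for $\beta\le2$}

Write $L_N(\pi^2t/4N^2)=\int e^{-\zeta t}\nu_N(d\zeta)$. Along a subsequence the
probability measures $\nu_N$ converge vaguely to a measure $\nu$ on $[0,\infty)$
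of mass at most one. Since $A_N\sim\beta N^2/2$, the power of the cosine in
eq.~\eqref{circular} tends to $e^{-\xi_\beta s^2}$. Along the subsequence we thus
have, for every $s>0$,
\begin{equation}\label{pointwise}
\frac{I(\pi s/N)}{I(0)}\to f(s)\equiv e^{-\xi_\beta s^2}\int e^{-\zeta s^2}\nu(d\zeta)\ ,
\qquad p_{\beta,N}(s)\to C_\beta\,s^\beta f(s)\ .
\end{equation}
From $L_N\le1$ and $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ we get
$p_{\beta,N}(s)\le Cs^\beta e^{-cs^2}$, with $C,c>0$ independent of $N$. By
dominated convergence the limit is a probability density with mean one.

By rotation invariance, a fixed arc of length $2\pi s/N$ is empty with
probability $\av{(S_N-s)_+}$. Passing to the limit and comparing with
eq.~\eqref{Edef} identifies $C_\beta s^\beta f(s)$ with $p_\beta(s)$.

To see that no mass of $\nu_N$ escapes to infinity we use log-concavity, as in
\cite{Johnston}. On the convex set
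$0\le\phi<\theta_1<\dots<\theta_n<2\pi-\phi$, the integrand of eq.~\eqref{Idef}
is a product of positive powers of $\sin\frac12(\theta_j\pm\phi)$ and
$\sin\frac12(\theta_k-\theta_j)$. It is therefore jointly log-concave, and by
Pr\'ekopa's theorem \cite{Prekopa} so is its marginal $I(\phi)$. In the limit this
gives $f(s)\ge f(1)^s$ for $0<s\le1$. We have $f(1)>0$ because $\nu\neq0$. Hence
$f(0+)=1$, and $\nu$ is a probability measure.

Shifting $\nu$ by $\xi_\beta$ we obtain
\begin{equation}\label{mixture}
p_\beta(s)=C_\beta\,s^\beta\int_{[\xi_\beta,\infty)}e^{-\xi s^2}\mu_\beta(d\xi)\ ,
\end{equation}
with a probability measure $\mu_\beta$. For independent $R>0$ and $W$, on the
other hand, $RW$ has density
\begin{equation}\label{RW}
\av{R^{-1}w_\beta(s/R)}=a_\beta\,s^\beta\,\av{R^{-\beta-1}e^{-b_\beta s^2/R^2}}\ .
\end{equation}
By uniqueness of Laplace transforms, eqs.~\eqref{mixture} and \eqref{RW} agree if
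and only if $\xi=b_\beta/R^2$ has the law
\begin{equation}\label{lawR}
\frac{C_\beta}{a_\beta}\Big(\frac{b_\beta}{\xi}\Big)^{(\beta+1)/2}\mu_\beta(d\xi)\ .
\end{equation}
This is indeed a probability measure, as its mass equals $\int_0^\infty p_\beta$.
We read off that $R\le R_\beta$ and $\av{R^{-\beta-1}}=C_\beta/a_\beta$. Finally
$\av R=\av S/\av W=1$.

\subsection{The threshold at $\beta=2$}

Now let $\beta>0$ be arbitrary and suppose that $S\eqd RW$. By eq.~\eqref{RW},
$p_\beta(s)=s^\beta\int e^{-\xi s^2}\mu(d\xi)$ for a positive measure $\mu$. Let
$\xi_*$ be the bottom of its support.

For any $\xi>\xi_*$ there is $c>0$ with $p_\beta(s)\ge c\,e^{-\xi s^2}$ for
$s\ge1$. Then $E_\beta(s)\ge\int_{s+1}^{s+2}p_\beta\ge c\,e^{-\xi(s+2)^2}$, and
eq.~\eqref{VV} implies $\xi\ge\xi_\beta$. Thus $\xi_*\ge\xi_\beta$. In the other
direction, $p_\beta(s)$ and hence $E_\beta(s)$ are $O(s^\beta e^{-\xi_*s^2})$ at
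large $s$. This is compatible with eq.~\eqref{VV} only if $\xi_*=\xi_\beta$ and
$\beta\le2$.

An atom of $\mu$ at $\xi_\beta$ would give
$E_\beta(s)\ge c\,s^{\beta-2}e^{-\xi_\beta s^2}$ at large $s$. For $\beta<2$ this
is excluded by the linear term in the exponent of eq.~\eqref{VV}, and for
$\beta=2$ by the prefactor $s^{-1/4}$. This completes the proof of our main
result.

\begin{theorem}\label{main}
Let $\beta>0$. There is a random variable $R>0$, independent of $W$, such that
$S\eqd RW$ if and only if $\beta\le2$. In that case eq.~\eqref{mixture} holds with
a probability measure $\mu_\beta$, the law of $R$ is unique, and
\begin{equation}\label{three}
\av R=1\ ,\qquad\av{R^{-\beta-1}}=\frac{C_\beta}{a_\beta}\ ,\qquad
\operatorname{ess\,sup}R=R_\beta\ .
\end{equation}
There is no atom at $R_\beta$. In particular $R$ is not constant.
\end{theorem}

As a check, eq.~\eqref{mixture} reproduces the known repulsion constants
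$C_1=\pi^2/6$ and $C_2=\pi^2/3$. Moreover, the classical expansion
$p_2(s)=\frac{\pi^2}3s^2-\frac{2\pi^4}{45}s^4+\dots$ \cite{Mehta} says that
$\mu_2$ has mean $2\pi^2/15$. This lies above the bottom of the support,
$2\pi^2/16$, as it must, and only just.

\section{Accuracy of the Wigner surmise for $\beta\le2$}\label{accuracy}

\subsection{The standard ensembles}

The three numbers in eq.~\eqref{three} are elementary, and they suffice to
compare $p_\beta$ with $w_\beta$. First, Jensen's inequality in $R$ at fixed $W$
gives $\av{g(S)}\ge\av{g(W)}$ for convex $g$.

Second, by eq.~\eqref{RW} the ratio
\begin{equation}
\frac{p_\beta(s)}{w_\beta(s)}=\big\langle R^{-\beta-1}\exp[\,b_\beta(1-R^{-2})s^2\,]\big\rangle
\end{equation}
is strictly convex in $s^2$. As $s\to0$ it tends to $\av{R^{-\beta-1}}>1$. As
$s\to\infty$ it diverges, because $R>1$ with positive probability. Both densities
have mass one, so the ratio is below one exactly on an interval $(s_1,s_2)$ with
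$0<s_1<s_2<\infty$.

Third, consider the total variation distance
$d_\beta=\frac12\int_0^\infty|p_\beta-w_\beta|$. By the previous step
\begin{equation}
d_\beta=H(1)-\av{H(R)}\ ,\qquad H(r)\equiv\Prob(s_1<rW<s_2)\ .
\end{equation}
Differentiating twice gives
\begin{equation}\label{psi}
H''(r)=\frac{\psi(s_2/r)-\psi(s_1/r)}{r^2}\ ,\qquad
\psi(x)\equiv x\,w_\beta(x)\,(\beta+2-2b_\beta x^2)\ .
\end{equation}
Let $\Omega_\beta=\max\psi-\min\psi$ and
$k_\beta=\Omega_\beta R_\beta^{\beta+1}/[(\beta+1)(\beta+2)]$. Since
$H''\ge-\Omega_\beta r^{-2}$, the function $H(r)+k_\beta r^{-\beta-1}$ is convex
on $(0,R_\beta]$. Jensen's inequality and eq.~\eqref{three} yield
$\av{H(R)}+k_\beta C_\beta/a_\beta\ge H(1)+k_\beta$. We have shown the following.

\begin{theorem}\label{error}
Let $0<\beta\le2$. Then $\av{g(S)}\ge\av{g(W)}$ for every convex function $g$ on
$[0,\infty)$. The difference $p_\beta-w_\beta$ changes sign exactly twice, in the
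order $+,-,+$, and
\begin{equation}\label{TV}
d_\beta\ \le\ \frac{\Omega_\beta\,R_\beta^{\beta+1}}{(\beta+1)(\beta+2)}
\left(\frac{C_\beta}{a_\beta}-1\right).
\end{equation}
\end{theorem}

The global error of the surmise is thus controlled by its relative error at
$s\to0$. In the variable $y=b_\beta x^2$ we have $\psi=2y(3-2y)e^{-y}$ for
$\beta=1$, with extrema at $y=\frac12$ and $3$. For $\beta=2$ we have
$\psi=\frac8{\sqrt\pi}\,y^{3/2}(2-y)e^{-y}$, with extrema at
$y=(9\pm\sqrt{33})/4$. This gives the values below.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c}
$\beta$ & $R_\beta$ & $C_\beta/a_\beta$ & $\Omega_\beta$ & eq.~\eqref{TV}\\ \hline
$1$ & $2/\sqrt\pi\approx1.1284$ & $\pi/3\approx1.04720$ & $\approx2.109$ & $d_1<0.022$\\
$2$ & $\sqrt{32/\pi^3}\approx1.0159$ & $\pi^4/96\approx1.01468$ & $\approx3.092$ & $d_2<0.004$
\end{tabular}
\end{center}
For these two values of $\beta$ the distance can of course be computed more
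precisely by numerical means \cite{DH}. Eq.~\eqref{TV} shows why it is small, and
it also covers the other $\beta\le2$, where no determinant formula is known.

\subsection{The power-law deformed ensembles}

For a Gaussian potential, the model of \cite{AV} gives an $M\times N$ matrix
$\mathbf X$ the weight
\begin{equation}
(1+c\operatorname{Tr}\mathbf X^\dagger\mathbf X)^{-\gamma}
=\frac1{\Gamma(\gamma)}\int_0^\infty d\eta\ \eta^{\gamma-1}e^{-\eta}\,
e^{-\eta c\operatorname{Tr}\mathbf X^\dagger\mathbf X}\ ,\qquad c>0\ .
\end{equation}
Hence $\mathbf X^\dagger\mathbf X$ is a standard WL matrix divided by an
independent Gamma variable $\eta$ of shape $\alpha+1=\gamma-\beta NM/2$. Keep
$\alpha>0$ fixed as $N\to\infty$. Whenever a rescaled spacing of the standard
ensemble converges to $S$, the same spacing in the deformed ensemble converges,
up to normalisation, to $\Lambda S$ with $\Lambda=\alpha/\eta$. The
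superstatistical surmise replaces it by $\Lambda W$.

\begin{corollary}
Let $0<\beta\le2$, and let $\Lambda>0$ be any random variable independent of $S$,
$R$ and $W$. Then $\Lambda S\eqd(\Lambda R)\,W$ is exactly a scale mixture of
Wigner surmises, and its total variation distance from $\Lambda W$ obeys the bound
\eqref{TV}. For $\Lambda=\alpha/\eta$ with $\alpha>0$, both tails decay as
$s^{-\alpha-1}$, and
\begin{equation}
\lim_{s\to\infty}\frac{\Prob(\Lambda S>s)}{\Prob(\Lambda W>s)}
=\av{R^{\alpha+1}}\ \in\ (1,R_\beta^{\,\alpha}]\ .
\end{equation}
\end{corollary}

\begin{proof}
The identity follows from Theorem~\ref{main}, and multiplication by a common
independent factor cannot increase the total variation distance. For the tails,
$\Prob(\eta<x)\le x^{\alpha+1}/\Gamma(\alpha+2)$, with asymptotic equality as
$x\to0$. By dominated convergence,
$s^{\alpha+1}\Prob(\Lambda S>s)\to\av{(\alpha S)^{\alpha+1}}/\Gamma(\alpha+2)$, and
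likewise for $W$. Finally $1<\av{R^{\alpha+1}}\le R_\beta^{\,\alpha}\av R$.
\end{proof}

The surmise fails in the far tail of the standard ensembles, where
$p_\beta/w_\beta$ diverges. After the power-law deformation the relative error of
its tail stays bounded. For $\beta=1$ and the value $\alpha\approx0.95$ fitted to
financial data in \cite{AV}, the limiting ratio is below $1.13$.

\section{Explicit mixing density for $\beta=1$ and $2$}\label{explicit}

In the two classical cases $p_\beta$ is an entire function, and we now show that
$\mu_\beta$ can be read off from its values at imaginary spacing. Let
$q_\beta(s)=p_\beta(s)/s^\beta$, which is entire as well, and
\begin{equation}
F(t)=e^{\xi_\beta t}q_\beta(\sqrt t\,)\ .
\end{equation}
This function is analytic in the plane cut along $(-\infty,0]$, and continuous up
to both sides of the cut. In appendix \ref{growth} we prove that
\begin{equation}\label{subexp}
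|F(t)|\le e^{o(|t|)}\qquad\mbox{as $|t|\to\infty$, uniformly for $|\arg t|\le\pi$.}
\end{equation}
By eq.~\eqref{pointwise}, $F(t)=C_\beta\int e^{-\zeta t}\nu(d\zeta)$ for
$\re t\ge0$, so $F$ is bounded there. For $z>0$, Laplace inversion gives
\begin{equation}\label{bromwich}
C_\beta\int(z-\zeta)_+\,\nu(d\zeta)
=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}\frac{dt}{t^2}\ e^{zt}F(t)\ .
\end{equation}
The function $e^{zt}F(t)$ is bounded on the imaginary axis and, by
eq.~\eqref{subexp}, on the cut. It grows at most exponentially in between, so the
Phragm\'en-Lindel\"of principle bounds it in both left quadrants. We may therefore
fold the contour in eq.~\eqref{bromwich} around the cut. There the integrand
decays exponentially, and we can differentiate twice in $z$. It follows that
$C_\beta\nu$ has the density
$-\frac1\pi\int_0^\infty dv\,e^{-zv}\im F(-v+i0)$ on $z>0$. By
Theorem~\ref{main} there is no atom at $z=0$. Setting $v=y^2$ and
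$\xi=\xi_\beta+z$, we find that $C_\beta\mu_\beta$ has the density
\begin{equation}\label{M}
M_1(\xi)=\frac2\pi\int_0^\infty dy\ e^{-\xi y^2}\re p_1(iy)\ ,\qquad
M_2(\xi)=\frac2\pi\int_0^\infty\frac{dy}{y}\ e^{-\xi y^2}\im p_2(iy)\ .
\end{equation}

For $\beta=2$ the positivity of this density can be seen directly. Let
$K(x)=\sin(\pi x)/(\pi x)$. Inclusion-exclusion for the sine process gives, with
$x_0=0$ and $x_{k+1}=1$,
\begin{equation}\label{fredholm}
p_2(s)=\sum_{k\ge0}(-s)^k\int_{0<x_1<\dots<x_k<1}dx\
\det_{0\le a,b\le k+1}\big[K(s(x_a-x_b))\big]\ .
\end{equation}
By Hadamard's inequality the series converges for all complex $s$. At $s=iy$ with
$y>0$ we insert $K(iyx)=\frac12\int_{-1}^1e^{\pi yxv}dv$. Andr\'eief's identity
turns the determinant into a positive multiple of the integral of
$\det[e^{\pi yx_av_b}]\det[e^{-\pi yx_av_b}]$ over ordered $v$. The first factor
is positive, by total positivity of the exponential kernel. The second has the
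sign $(-1)^{(k+1)(k+2)/2}$, as one sees by reversing its columns. The terms of
eq.~\eqref{fredholm} with even $k$ are real. For $k=2j+1$ the phase is
$(-i)^{2j+1}(-1)^{j+1}=i$. Thus $\im p_2(iy)>0$, and $M_2$ is itself the Laplace
transform of a positive function. In particular it is decreasing.

Finally we determine $M_2$ near its edge. As $s\to\infty$ we have
$\int_s^\infty(x-s)x^2e^{-\xi x^2}dx\sim e^{-\xi s^2}/(4\xi^2)$, and by scaling
this is uniform in $\xi\ge\xi_2$. Eq.~\eqref{VV} therefore becomes
\begin{equation}
\int_{\xi_2}^\infty d\xi\ \frac{M_2(\xi)}{4\xi^2}\,e^{-(\xi-\xi_2)t}
\sim\kappa_2\,t^{-1/8}\ ,\qquad t\to\infty\ .
\end{equation}
Karamata's Tauberian theorem for monotone densities \cite[XIII.5]{Feller} gives
the last statement of the following result.

\begin{theorem}\label{density}
For $\beta=1$ and $2$ and all $s>0$,
\begin{equation}
p_\beta(s)=s^\beta\int_{\beta\pi^2/16}^\infty d\xi\ M_\beta(\xi)\,e^{-\xi s^2}\ ,
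\end{equation}
where $M_\beta\ge0$ is given by eq.~\eqref{M}. For $\beta=2$ we have
$(-\partial_\xi)^kM_2>0$ on $(\pi^2/8,\infty)$ for all $k\ge0$, and
\begin{equation}
M_2(\xi)\sim\frac{\pi^4\kappa_2}{16\,\Gamma(1/8)}\Big(\xi-\frac{\pi^2}8\Big)^{-7/8}
\qquad\mbox{as}\quad\xi\downarrow\frac{\pi^2}8\ .
\end{equation}
\end{theorem}

The surmise corresponds to a $\delta$-function in place of $M_\beta$. In the
unitary class the true density has a barely integrable singularity at its edge,
which is a second way to understand the quality of the approximation.

\section{Conclusions and outlook}\label{con}

The integral over a random variance was brought into Random Matrix Theory in
order to deform the classical ensembles. We have shown that for $\beta\le2$ it
is already present in the classical bulk spacing law: the Gaudin-Mehta density is
exactly such an integral of Wigner surmises. The mixing measure is the finite-$N$
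remainder of all the other eigenvalues, carried to the limit. Its positivity comes
from a ferromagnetic structure in the signs of the eigenvalues, which exists for
every $\beta>0$. The threshold $\beta=2$ enters the proof through the last term of
eq.~\eqref{rate}, and it is sharp.

Several questions remain. For $\beta>2$, and so for the symplectic class, our
result is purely negative, and the accuracy of the surmise there needs another
explanation. At finite $N$ we treated the circular ensembles and the central
Gaussian spacing. For other Gaussian spacings, and for the WL ensembles at finite
$N$, the confining potential adds terms to eq.~\eqref{rate} that our argument
does not control. It would also be interesting to find the mixing density for
$\beta\neq1,2$.

\appendix

\section{Normalisation of the circular spacing density}\label{morris}

The Morris integral \cite[Ch.~4]{Forrester} states that, for $a\ge0$,
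\begin{equation}
\int\prod_{j=1}^n\frac{d\theta_j}{2\pi}\,|1-e^{i\theta_j}|^{2a}
\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^{\beta}
=\prod_{j=0}^{n-1}
\frac{\Gamma(1+2a+\frac{j\beta}2)\,\Gamma(1+\frac{(j+1)\beta}2)}
{\Gamma(1+a+\frac{j\beta}2)^2\ \Gamma(1+\frac\beta2)}\ .
\end{equation}
Let $g_j=\Gamma(1+j\beta/2)$. The choice $a=0$ with $N$ angles gives
$Z_N=g_N/g_1^N$. The choice $a=\beta$ with $n=N-2$ angles gives
\begin{equation}
I(0)=\prod_{j=0}^{n-1}\frac{g_{j+4}\,g_{j+1}}{g_{j+2}^2\,g_1}
=\frac{g_1^{\,3-N}}{g_2\,g_3}\,\frac{g_N\,g_{N+1}}{g_{N-1}}\ .
\end{equation}
Therefore
\begin{equation}
B_N=\frac{N-1}{N}\ \frac{g_1^3}{g_2\,g_3}\ \frac{g_{N+1}}{g_{N-1}}\ .
\end{equation}
By Stirling's formula $g_{N+1}/g_{N-1}\sim(\beta N/2)^\beta$, which proves
eq.~\eqref{Blimit}.

\section{Growth in the complex plane for $\beta=1$ and $2$}\label{growth}

Here we prove eq.~\eqref{subexp}. Let $\mathcal K_s$ be the operator on
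$L^2(-1,1)$ with kernel $\frac s2K(\frac s2(x-y))$. Let $D_+(s)$ and $D_-(s)$ be
the determinants of $1-\mathcal K_s$ on the even and on the odd functions. They
are entire in $s$ and positive for $s>0$. We need two classical results. The
first is $E_1=D_+$ and $E_2=D_+D_-$ \cite{Gaudin,Mehta}. The second concerns the
$\beta=2$ Laguerre ensemble of $\ell$ eigenvalues with weight
$\lambda^{\mp1/2}e^{-\lambda}$. The probability that all its eigenvalues exceed
$\tau=\pi^2s^2/(16\ell)$ tends to $D_\pm(s)$ as $\ell\to\infty$
\cite{Forrester93,TW}.

\medskip\noindent{\it A rough bound.}
The kernel of $\mathcal K_s$ is bounded by $e^{C(1+|s|)}$ for complex $|x|\le2$
and real $|y|\le1$. Truncating its Taylor series in $x$ gives approximations of
finite rank, which show that the $k$-th singular value of $\mathcal K_s$ obeys
$\sigma_k\le2^{-k}e^{C'(1+|s|)}$. Hence
\begin{equation}\label{type}
|D_\pm(s)|\le\prod_k(1+\sigma_k)\le e^{C''(1+|s|^2)}\ ,\qquad s\in\mathbb C\ .
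\end{equation}

\medskip\noindent{\it The exact rate along rays.}
After shifting all eigenvalues by $\tau$, the Laguerre probability equals
$e^{-\ell\tau}\mathcal H_\pm(\tau)/\mathcal H_\pm(0)$, where
\begin{equation}
\mathcal H_\pm(\tau)=\det_{0\le j,k<\ell}
\Big[\int_0^\infty du\ u^{j+k}(u+\tau)^{\mp1/2}e^{-u}\Big]\ .
\end{equation}
For $\tau$ in the cut plane write this matrix as $P\mp iQ$, with $P$ and $Q$ real
and symmetric. Then $P$ is positive definite, and $Q$ is positive definite if
$\im\tau>0$. Let $\rho_k$ be the eigenvalues of $P^{-1}Q$, which are real. The
expression $\log\det P+\sum_k\log(1\mp i\rho_k)$ is a continuous, hence analytic,
logarithm of $\mathcal H_\pm$. It shows that
$\mp\log[\mathcal H_\pm(\tau)/\mathcal H_\pm(0)]$ is analytic in the cut plane,
with non-negative imaginary part in the upper half-plane. It is also non-negative
for $\tau>0$, because the weight $(u+\tau)^{\mp1/2}$ is monotone in $\tau$.

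Functions with these properties are called complete Bernstein functions. They
are closed under pointwise limits on $(0,\infty)$, and they have the form
\begin{equation}\label{cbf}
g(t)=c_0+c_1t+\int_0^\infty\frac{t}{t+v}\,\sigma(dv)\ ,\qquad
c_0,c_1\ge0\ ,\quad\int_0^\infty\frac{\sigma(dv)}{1+v}<\infty\ ,
\end{equation}
with a positive measure $\sigma$ \cite[Chs.~6, 7]{SSV}. Letting $\ell\to\infty$ we
obtain
\begin{equation}
D_\pm(\sqrt t\,)=\exp\big[-\pi^2t/16\mp g_\pm(t)\big]\ ,
\end{equation}
with $g_\pm$ of the form \eqref{cbf}, first for $t>0$ and then in the whole cut
plane by analytic continuation. By dominated convergence $g(t)/t\to c_1$ along
every ray $|\arg t|<\pi$. Thus $t^{-1}\log E_\beta(\sqrt t\,)$ has the same limit
along all these rays. By eq.~\eqref{VV} the limit is $-\xi_\beta$.

\medskip\noindent{\it Uniformity.}
By eq.~\eqref{type} the entire function $Y(s)=e^{\xi_\beta s^2}E_\beta(s)$ is at
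most of order two and finite type. For such a function the indicator
$h(\vartheta)=\limsup_{r\to\infty}r^{-2}\log|Y(re^{i\vartheta})|$ is continuous,
and $\log|Y(re^{i\vartheta})|\le(h(\vartheta)+o(1))\,r^2$ uniformly in $\vartheta$
\cite[Ch.~I]{Levin}. We have just shown that $h(\vartheta)=0$ for
$|\vartheta|<\pi/2$. Hence $|Y(s)|\le e^{o(|s|^2)}$ uniformly for $\re s\ge-1$.
Cauchy's estimate on unit discs gives the same bound for $Y'$ and $Y''$ on
$\re s\ge0$. Since $e^{\xi_\beta s^2}p_\beta(s)=(\partial_s-2\xi_\beta s)^2\,Y(s)$,
eq.~\eqref{subexp} follows.

\begin{thebibliography}{99}
\bibitem{Wigner} E.~P.~Wigner, in \emph{Gatlinburg Conference on Neutron Physics},
Oak Ridge National Laboratory Report 2309 (1957), p.~59.
\bibitem{Gaudin} M.~Gaudin, Nucl.\ Phys.\ {\bf 25} (1961) 447.
\bibitem{Mehta} M.~L.~Mehta, \emph{Random Matrices}, 3rd ed., Elsevier, 2004.
\bibitem{JMMS} M.~Jimbo, T.~Miwa, Y.~M\^ori and M.~Sato, Physica D {\bf 1} (1980) 80.
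\bibitem{Forrester} P.~J.~Forrester, \emph{Log-Gases and Random Matrices},
Princeton University Press, 2010.
\bibitem{FW} P.~J.~Forrester and N.~S.~Witte, Lett.\ Math.\ Phys.\ {\bf 53} (2000)
195 [math-ph/0009023].
\bibitem{VV1} B.~Valk\'o and B.~Vir\'ag, Invent.\ Math.\ {\bf 177} (2009) 463.
\bibitem{KS} R.~Killip and M.~Stoiciu, Duke Math.\ J.\ {\bf 146} (2009) 361.
\bibitem{VV2} B.~Valk\'o and B.~Vir\'ag, Ann.\ Probab.\ {\bf 38} (2010) 1263
[arXiv:0811.0007].
\bibitem{Johnston} S.~G.~G.~Johnston, \emph{Log-concavity and concentration bounds
for $\beta$-ensemble gaps}, arXiv:2601.04869.
\bibitem{DH} B.~Dietz and F.~Haake, Z.\ Phys.\ B {\bf 80} (1990) 153.
\bibitem{CMD} G.~Le Ca\"er, C.~Male and R.~Delannay, Physica A {\bf 383} (2007) 190
[arXiv:0704.3261].
\bibitem{AV} G.~Akemann and P.~Vivo, \emph{Power-law deformation of
Wishart-Laguerre ensembles of random matrices}, J.\ Stat.\ Mech.\ (2008) P09002
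[arXiv:0806.1861].
\bibitem{BC} C.~Beck and E.~G.~D.~Cohen, Physica A {\bf 322} (2003) 267.
\bibitem{AM} A.~Y.~Abul-Magd, Physica A {\bf 361} (2006) 41 [cond-mat/0507034].
\bibitem{AAV} A.~Y.~Abul-Magd, G.~Akemann and P.~Vivo, J.\ Phys.\ A {\bf 42} (2009)
175207 [arXiv:0811.1992].
\bibitem{Forrester93} P.~J.~Forrester, Nucl.\ Phys.\ B {\bf 402} (1993) 709.
\bibitem{EL} A.~Edelman and M.~La Croix, Random Matrices Theory Appl.\ {\bf 4}
(2015) 1550021.
\bibitem{BL} F.~Bornemann and M.~La Croix, Random Matrices Theory Appl.\ {\bf 4}
(2015) 1550009.
\bibitem{Griffiths} R.~B.~Griffiths, J.\ Math.\ Phys.\ {\bf 8} (1967) 478.
\bibitem{Ginibre} J.~Ginibre, Commun.\ Math.\ Phys.\ {\bf 16} (1970) 310.
\bibitem{KH} K.~H.~Kjaer and H.~J.~Hilhorst, J.\ Stat.\ Phys.\ {\bf 28} (1982) 621.
\bibitem{SSV} R.~L.~Schilling, R.~Song and Z.~Vondra\v{c}ek, \emph{Bernstein
Functions}, 2nd ed., De Gruyter, 2012.
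\bibitem{Nakano} F.~Nakano, J.\ Stat.\ Phys.\ {\bf 156} (2014) 66.
\bibitem{Prekopa} A.~Pr\'ekopa, Acta Sci.\ Math.\ (Szeged) {\bf 34} (1973) 335.
\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its
Applications}, Vol.~II, 2nd ed., Wiley, 1971.
\bibitem{TW} C.~A.~Tracy and H.~Widom, Commun.\ Math.\ Phys.\ {\bf 161} (1994) 289.
\bibitem{Levin} B.~Ya.~Levin, \emph{Distribution of Zeros of Entire Functions},
revised ed., American Mathematical Society, 1980.
\end{thebibliography}

\end{document}
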